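# Networks That Cannot Be Scaled Down: The Worst-Case Statistical Cost of k-Isomorphism and k-Anonymity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymization by $k$-isomorphism replaces a network on $n$ vertices by $k$ copies of a graph on $n/k$ vertices. Its utility has been justified by regarding each copy as a large sample of the network, and tested on statistics such as the distributions of degrees and clustering coefficients. We determine what this argument can guarantee in the worst case, measuring the error in these two distributions by earth mover's distance. For bounded degree and fixed $k$, a known compactness argument shows that the best achievable error tends to zero. We prove that it has no computable rate. There is an absolute constant $\Delta$ such that, for every $\eta>0$ and every nonincreasing computable $\varepsilon(n)\to0$, there are arbitrarily large connected graphs of maximum degree at most $\Delta$ with the following property. For every $k\ge1$, each $k$-anonymous graph with error at most $\varepsilon(n)$ has at least $(1-\eta)kn$ vertices. Here $k$-anonymous means that all automorphism orbits have size at least $k$, which covers $k$-isomorphism and $k$-automorphism. For these networks, publishing $k$ full copies is essentially optimal.

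## Categories and Subject Descriptors

G.2.2 [**Discrete Mathematics**]: Graph Theory

## General Terms

Theory, Security

## Keywords

network publication, $k$-isomorphism, data utility, graph sampling, computability

## 1. INTRODUCTION

Removing names from a social network does not protect its members, because the structure around a vertex can identify it [2]. Cheng, Fu and Liu [7] proposed to publish a graph made of $k$ disjoint isomorphic parts. This keeps only $n/k$ vertices' worth of structure. They argued that little is lost, since each part acts as a sample of the population and the sample is large when $k$ is small. Their experiments support this view.

A publisher would like a guarantee: how large must a network be before it can be anonymized with a given statistical error? Ordinary sampling suggests an error of order $\sqrt{k/n}$. However, the sample must itself be a graph, and its statistics must come from its own edges. We show that this requirement rules out every computable worst-case guarantee, even for $k=2$.

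### 1.1 Adversary Knowledge

As in [7, 14, 22], the adversary may know arbitrarily much of the structure around a target. Such an adversary can distinguish any two vertices that are not related by an automorphism. We therefore call a graph *$k$-anonymous* if every orbit of its automorphism group has at least $k$ vertices. This is the $k$-symmetry of [21]. Both $k$-isomorphism and $k$-automorphism [22] imply it, so our lower bound applies to all three models.

### 1.2 Targets of Utility

Utility is measured in [7] by the distributions of degrees, clustering coefficients and path lengths. We ask only for the first two, each separately. We also allow the publisher to discard the input and synthesize any graph, with no limit on edits or running time. These freedoms make a lower bound stronger.

*Example 1.* Two cycles of length $50$ form a $2$-isomorphic graph with the same degrees and clustering coefficients as a cycle of length $100$. For an arbitrary graph $G$, both distributions are preserved by $k$ disjoint copies of $G$, at the price of $(k-1)n$ fictitious individuals. We ask whether that price can be avoided. □

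### 1.3 Related Work

Alon observed that the local statistics of any bounded-degree graph can be approximated by a graph of bounded size [18, Proposition 19.10]. Explicit bounds are known for graphs of high girth [12]. Csóka [8] proved an undecidability result for local statistics. The closest earlier result follows from the refutation of the Aldous–Lyons conjecture by Bowen, Chapman, Lubotzky and Vidick [3, 4]: Alon's size bound cannot be computed from the degree, radius and error.

That result concerns shrinking a graph all the way to a computable size. It leaves open whether every graph can be *halved* with error, say, $1/\log\log n$, because the errors of repeated halvings would then have a divergent sum. It also gives no lower bound for symmetric graphs of the original size. Anonymization depends on these two questions.

Our proof uses the principle that an approximate group action can be close to an exact one [6, 9]. This was recently proved for $\mathrm{SL}(d,\mathbb Z)$ with $d\ge6$ [23], and matrix groups over noncommutative rings appear in a recent proof of $\mathrm{MIP}^*=\mathrm{RE}$ [24]. We need the principle for one particular group. We include a proof as a tool and claim no priority for it. It draws on local-to-global expansion [11], Gromov's cones [13], Kun's smoothing of sets [17], and the coset complexes of Kaufman and Oppenheim [15].

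### 1.4 Challenges and Contributions

It is not enough to find statistics whose realizations are all enormous, since their minimum size might fall steadily as the allowed error grows. We construct statistics for which the smallest exact realization and the smallest approximate realization have sizes within a computable *ratio*, although neither size has a computable bound. The minimum size must then be almost constant over some interval of errors of computable length.

Our main result, Theorem 2, gives the following for one absolute degree bound and any nonincreasing computable tolerance tending to zero. (1) Some arbitrarily large networks cannot be represented by any graph with even one percent fewer vertices. (2) For the same networks, $k$-anonymity requires almost $kn$ vertices, for all $k$ at once. This matches Example 1.

Section 2 gives the definitions and Section 3 the results. Section 4 presents the construction, and Section 5 concludes. The Appendix proves the group-theoretic lemma used in Section 4.

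## 2. PRELIMINARIES AND PROBLEM DEFINITION

Graphs are finite and simple, and $|G|$ is the number of vertices. A vertex of degree $d\ge2$ lying in $t$ triangles has *clustering coefficient* $t/\binom d2$. For $d<2$ the coefficient is $0$.

*Definition* 1 (LOSS). *For nonempty graphs $G$ and $H$, $\operatorname{loss}(G,H)$ is the earth mover's distance between their degree distributions plus the earth mover's distance between their clustering coefficient distributions.*

The earth mover's distance between two distributions on the real line is the minimum of $\mathbb E|X-X'|$ over their couplings.

*Definition* 2 (PARTIAL COVER). *Let $T$ be a simplicial complex in which every vertex and edge lies in a triangle. A partial cover of $T$ is a finite graph, whose vertices we call points, with a homomorphism to the graph of $T$ such that each point $x$ has at most one neighbor $xu$ over each vertex $u$.*

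Let $x$ lie over $v$, and let $vuw$ be a triangle of $T$. The triple $(x,u,w)$ is *bad* unless $xu$ and $xw$ exist and are adjacent. A point is *defective* if it begins a bad triple, and $\operatorname{def}(Z)$ is the number of defective points of $Z$. For connected $T$, partial covers without defects are the usual finite *covers*, and they correspond to finite actions of $\pi_1(T)$.

A word *survives* in a quotient of a group if its image there is not the identity. We use Slobodskoi's theorem [20], in the form given in [5, Theorem 2.1]:

*There is a finitely presented group $\Lambda$ for which no algorithm decides whether a given word survives in some finite quotient.*

We fix $\Lambda$, and say simply that $w$ *survives* when such a quotient exists. In Section 4, $O(\cdot)$ hides absolute constants and $O_w(\cdot)$ hides constants computable from $w$.

## 3. THE COST OF ANONYMITY

The sampling argument is correct in the limit. The proof is Alon's.

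THEOREM 1 (SUFFICIENCY). *Fix $\Delta$, $k$ and $\varepsilon>0$. Every sufficiently large graph $G$ of maximum degree at most $\Delta$ has a $k$-isomorphic graph $H$ on $k\lceil |G|/k\rceil$ vertices with $\operatorname{loss}(G,H)\le\varepsilon$.*

PROOF. The two distributions range over a bounded subset of a finite-dimensional space. So there is a finite list of graphs such that every $G$ is within loss $\varepsilon/2$ of a member $F$. Take $k\lfloor |G|/(k|F|)\rfloor$ copies of $F$, and add a bounded number of isolated vertices. □

THEOREM 2 (NECESSITY OF REPLICATION). *There is an absolute constant $\Delta$ with the following property. Let $\eta>0$, and let $\varepsilon:\mathbb N\to\mathbb Q_{>0}$ be computable, nonincreasing and convergent to $0$. There are connected graphs $G$ of maximum degree at most $\Delta$ and arbitrarily large order $n$ such that, for every $k\ge1$ and every $k$-anonymous graph $H$,*
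$$\operatorname{loss}(G,H)\le\varepsilon(n)\quad\Longrightarrow\quad |H|\ge(1-\eta)kn .$$

No degree bound is imposed on $H$. Every graph is $1$-anonymous, so the case $k=1$ applies to every method of sampling or synthesis.

COROLLARY 1. *Fix $k\ge2$ and the constant $\Delta$ of Theorem 2. Over $n$-vertex graphs of maximum degree at most $\Delta$, take the worst case of the least loss achieved by a $k$-isomorphic graph on at most $3n/2$ vertices. This quantity tends to $0$, but it exceeds every nonincreasing computable $\varepsilon(n)\to0$ infinitely often. The same holds for $k$-automorphic and $k$-anonymous graphs.*

PROOF. Apply Theorem 1, and Theorem 2 with $\eta=1/5$. □

## 4. CONSTRUCTION

We pass from words of $\Lambda$ to permutations, then to labelled covers of a fixed complex, and finally to ordinary graphs.

### 4.1 From Words to Permutations

LEMMA 1 (RIGIDITY). *There are a finitely presented group $P=\langle\Sigma\mid\mathcal R\rangle$, a constant $C$, and a computable map from words $w$ of $\Lambda$ to nonempty words $b_w$ over $\Sigma^{\pm1}$, with these properties.*

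*(a) If $w$ survives, then $P$ acts on a nonempty finite set so that $b_w$ moves at least half of the points.*

*(b) Assign permutations of an $m$-element set to $\Sigma$. Suppose that $q$ points are moved by some relator, and that $b_w$ moves more than $C|b_w|q$ points. Then $w$ survives in a quotient whose order is bounded by a computable function of $m$, and the set in (a) can be chosen with at most $Cm$ points.*

The proof is in the Appendix. The bound $Cm$ is the source of the ratio described in Section 1.4.

### 4.2 From Permutations to Labelled Covers

To keep the degree bound absolute, we must select $b_w$ by frequencies alone.

Suppose that each edge of a complex $T$ has its own finite set of *labels*. A *pattern* at a vertex chooses one label for each incident edge, and we fix a set of permitted patterns. A *labelled cover* is a partial cover whose points carry permitted patterns at the vertices below them, with adjacent points agreeing on the label of their edge. It may have defects. If each pattern has a score, then $\operatorname{score}(Z)$ is the sum of the scores of the points of $Z$.

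LEMMA 2 (ENCODING). *There is a finite connected $2$-complex $T$, with labels and permitted patterns, in which every triangle of the graph is a face. Its edges are oriented so that each lies in a directed triangle having a vertex of degree two. From $w$ one can compute integer scores for the patterns and a positive integer $C_w$ such that:*

*(a) If $w$ survives, some nonempty labelled cover $Z_0$ has no defects and satisfies $\operatorname{score}(Z_0)\ge|Z_0|/C_w$.*

*(b) If $\operatorname{score}(Z)>C_w\operatorname{def}(Z)$, then $w$ survives in a quotient of order computably bounded in $|Z|$, and $Z_0$ can be chosen with $|Z_0|\le C_w|Z|$.*

PROOF. We use the group $P\times\mathbb Z^2$. Call the two new generators $\mathsf u$ (up) and $\mathsf r$ (right).

Fix a Turing machine whose input is a word over $\Sigma^{\pm1}$ followed by a blank. It repeatedly scans to the first blank, replaces the word by its predecessor in length-lexicographic order, and returns to its first cell and initial state. It halts on the first cell when the word is empty, and it never passes the first blank. Its running time is strictly increasing in this order, and therefore determines the input. Let $t$ be its running time on $b_w$, with letters listed in the order in which they act.

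*Tiles.* Each point of an action carries a bit and a tile from a fixed finite set. Tiles are empty, blue, or *wall* tiles. A wall tile holds a cell of a machine configuration and a *pointer*, which is a letter $s$ or a blank. The next tile in the row of $x$ is at $\mathsf r^{-1}sx$, and a blank pointer ends the row. First tiles of rows are marked *red*. Rows may be flagged as bottom or final, and a red bottom tile is a *start*. We impose the following rules, all of bounded radius and independent of $w$.

1. Bits are constant along $\mathsf u$ and $\mathsf r$. Flags are constant along rows.
2. A bottom row holds the initial configuration whose input is its sequence of pointers. A start has bit $0$, and a bottom tile with a blank pointer has bit $1$.
3. A red tile is final exactly when it holds the halting state. No red tile lies directly above a final red tile. Above a nonfinal row lies a nonbottom row with the same pointers, holding the next configuration.
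4. If $x$ is a start, then $\mathsf rx$ is not blue. If $x$ is any other red tile, then $\mathsf u^{-1}x$ is red and $\mathsf rx$ is blue. If $y$ is blue, then $\mathsf ry$ is blue exactly when $\mathsf u^{-1}y$ is blue.

The *arm* of a red tile is the maximal run of blue tiles to its right. By Rule 4, a start has an empty arm, and every other red tile has an arm one longer than the tile below it. Define
$$\operatorname{score}=(2t+1)\,\#\text{red}-2\,\#\text{blue}-(t^2+2t)\,\#\text{starts}.$$

*The complex.* Triangulate a presentation complex of $P\times\mathbb Z^2$ and subdivide it barycentrically, so that all triangles of its graph are faces. Orient each edge, and attach to it a directed triangle with a new third vertex. This is $T$. Tiles and bits sit on the points over the base vertex.

The label of an edge records, for every walk in $T$ of length at most $R$ from either endpoint to the base vertex, the tile and bit at the end of the lifted walk. Here $R$ is a constant large enough to check the rules. A pattern is permitted if its records are mutually consistent and obey the rules. The records of a point are correct whenever there is no defect within distance $R+1$. The score is a sum over patterns.

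*Proof of (a).* Let $\Omega$ be the action in Lemma 1(a). A random assignment of bits to $\Omega$ shows that we can make at least $|\Omega|/8$ points $x$ have bit $0$ while $b_wx$ has bit $1$. Let $P\times\mathbb Z^2$ act on $\Omega\times(\mathbb Z/L)^2$, where $L=2(|b_w|+t+2)$.

From each such $(x,0,0)$, lay out the computation on $b_w$ together with its blue arms. These layouts are disjoint: at each position of $(\mathbb Z/L)^2$ that they use, the $\Omega$-coordinate is a fixed permutation applied to $x$. Each has one start, $t+1$ red tiles and $t(t+1)/2$ blue tiles, and hence score $1$. The corresponding cover has $O_w(|\Omega|)$ points and score at least $|\Omega|/8$.

*Proof of (b).* Put $q=\operatorname{def}(Z)$. Lifting the generators gives partial permutations of the points over the base vertex. Extend them to permutations. The relations and rules hold at all but $O(q)$ points.

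Let $a_j$ count the red tiles with arm length $j$. Rule 4 gives $a_0=\#\text{starts}\pm O(q)$, and $a_j\le a_0+O_w(q)$ for $j\le t$. Arms are disjoint, so $\#\text{blue}\ge\sum_j ja_j$. Since $\sum_{j<t}(2t+1-2j)=t^2+2t$, we obtain
$$\operatorname{score}(Z)\le\sum_j(2t+1-2j)a_j-(t^2+2t)a_0+O_w(q)\le a_t-a_{t+1}+O_w(q).$$

Thus at least $\operatorname{score}(Z)-O_w(q)$ red tiles have arm length $t$ and do not lie directly below a red tile with arm length $t+1$. Discard the $O_w(q)$ of them that are within distance $O(t)$ of a violated rule or relation. Each remaining one lies $t$ steps above a start $x$ whose computation halts at time exactly $t$. The input of that computation is $b_w$. By Rules 1 and 2, the points $x$ and $b_wx$ have different bits.

Hence $b_w$ moves at least $\operatorname{score}(Z)-O_w(q)$ points. For large enough $C_w$, Lemma 1(b) applies and supplies an action with $|\Omega|\le C|Z|$. Use this action in the construction for (a). □

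### 4.3 From Labelled Covers to Graphs

Each label $\ell$ will receive a large integer *size* $s_\ell$. The graph $G(Z)$ contains $Z$, whose points we call *hubs*. For each edge of $Z$ with label $\ell$, add a *gadget* consisting of a clique of $s_\ell$ *cores*, one *cap* and one *pendant*. Join every core to the cap, the pendant and both hubs of the edge. Join the pendant to the head of the edge.

Apart from defective hubs, the vertices of $G(Z)$ are of the following *kinds*. Here $r_\ell=2$ at a head, $r_\ell=1$ at a tail, and $t_i$ counts the triangles of $T$ at $i$.

| Kind | Degree | Triangles |
|---|---|---|
| cap with label $\ell$ | $s_\ell$ | $\binom{s_\ell}2$ |
| pendant with label $\ell$ | $s_\ell+1$ | $\binom{s_\ell+1}2$ |
| core with label $\ell$ | $s_\ell+3$ | $\binom{s_\ell+3}2-4$ |
| hub over $i$ with pattern $\pi$ | $\sum_{\ell\in\pi}(s_\ell+r_\ell)$ | $t_i+\sum_{\ell\in\pi}\left(\binom{s_\ell}2+r_\ell s_\ell\right)$ |

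Let $g$ be twice the maximum degree of $T$, and let $B=10g^2$. We choose the sizes so that:

- **(S1)** They are multiples of $B$ in an interval $[s,2s]$, with $s\ge B$.
- **(S2)** Different multisets of at most $2g$ labels have different total sizes.
- **(S3)** The clustering coefficient of a core or hub kind cannot occur at any other degree in the table.

To see that this is possible, regard the degree $d$ and triangle count $\tau$ of a core or hub kind as polynomials in the sizes. Its coefficient can occur at degree $d'$ only if $d$ divides $2\tau d'(d'-1)$. The polynomial $F=2\tau\prod_{d'\ne d}d'(d'-1)$ does not vanish identically on the hyperplane $d=0$. Indeed, no factor $d'$ or $d'-1$ is proportional to $d$. For a core, $2\tau=-8$ on the hyperplane. For a hub, the quadratic part of $2\tau$ is the sum of the squares of the variables of $d$, of which there are at least two.

Choose an integer point with $d=0$ and $F\ne0$, and a new prime dividing neither $B$ nor this value of $F$. Require the sizes to agree with the point modulo the prime. Doing this for every such kind gives (S3). By the Chinese remainder theorem, these conditions and divisibility by $B$ define a residue class. For large $s$, that class has a point in the box of (S1) avoiding the finitely many hyperplanes excluded by (S2).

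Different kinds now have different degrees. Let $\Delta$ be the largest. Give a point the *weight* $1+\sum(s_\ell+2)$, summed over the labels of its pattern for which it is a head. The total weight satisfies
$$|Z|\le|G(Z)|\le\operatorname{wt}(Z)\le|G(Z)|+O(\operatorname{def}(Z)).$$

LEMMA 3 (DECODING). *Every graph $H$ determines a labelled cover $Z(H)$ on a subset of its vertices. It is invariant under $\operatorname{Aut}(H)$ and has weight at most $|H|$. For any nonempty labelled cover $Z$, put*
$$E=|H|\left(\operatorname{loss}(G(Z),H)+\frac{\operatorname{def}(Z)}{\operatorname{wt}(Z)}\right).$$
*Then $\operatorname{def}(Z(H))=O(E)$, and each pattern occurs in $Z(H)$ as often as in $Z$, multiplied by $|H|/\operatorname{wt}(Z)$, up to an error $O(E)$.*

PROOF. Assign a kind to a vertex of $H$ when its degree and triangle count match the table. Let $Z(H)$ consist of the hubs that lie, in the intended positions, in one gadget for each label of their pattern, where all vertices of these gadgets have the intended kinds. Join two of them when they are the hubs of a gadget. This is an invariant labelled cover, and its weight counts disjoint sets of vertices of $H$.

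Below, "almost all" means all but $O(E)$.

*Kinds.* The vertices of degree above $\Delta$ have total degree $O(E)$. Consequently, any bounded-radius neighborhood of $O(E)$ vertices has size $O(E)$. The other vertices have degrees and coefficients in a fixed finite set, so both distributions agree with those of $G(Z)$ in total variation up to $O(E/|H|)$.

By (S3), a vertex with a listed degree and a listed coefficient other than $1$ has the kind belonging to that coefficient. This determines the numbers of cores and hubs of each kind, up to $O(E)$. The degree distribution then determines the numbers of caps and pendants. In particular, almost all vertices have a kind.

*Cores.* Call hubs and pendants *terminals*. Let $v$ be a core with label $\ell$, all of whose neighbors have kinds. Its closed neighborhood $N[v]$ has $s_\ell+4$ vertices and exactly four nonadjacent pairs. Adjacent cores have degrees differing by at most $4$, so they have the same label. A cap in $N[v]$ has all its neighbors in $N[v]$. It therefore has degree $s_\ell$ and belongs to three of the four pairs. So $N[v]$ contains at most one cap.

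Suppose that a core $u$ belongs to one of the four pairs. Then $u$ has a neighbor $z\notin N[v]$. At least $s_\ell-4$ vertices of $N[v]$ belong to no pair, and $z$ is adjacent to all but four of them. These neighbors of $z$ can be neither cores nor caps, so $v$ has at least $s_\ell-8>3$ terminal neighbors.

Otherwise the four pairs cover at least four vertices, and at least three of those are terminals. If $v$ has exactly three terminal neighbors, then $N[v]$ consists of a cap, three terminals inducing a path, and $s_\ell$ cores with the same closed neighborhood. We call this configuration and its cores *standard*. Let $\nu$ be the number of nonstandard cores.

*Counting.* The *gain* of a terminal is its number of core neighbors minus the total size of its labels. It is at most $g$. In $G(Z)$ every core has three terminal neighbors. Since $H$ has nearly the same frequencies of kinds, the gains in $H$ sum to at least $\nu-O(E)$.

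A terminal adjacent to no nonstandard core has a gain divisible by $B$, hence at most $0$. So a terminal with positive gain is adjacent to a nonstandard core $v$. It has fewer than $g$ neighbors that are not cores, and therefore at least $s-g$ core neighbors in $N[v]$, all nonstandard. On the other hand, a core has at most $g+4$ neighbors with positive gain, because they are mutually adjacent except for four pairs.

The positive gains thus sum to at most $g(g+4)\nu/(s-g)\le\nu/2$. It follows that $\nu=O(E)$ and that almost all gains are zero. By (S2), almost every terminal lies in exactly one standard configuration for each of its labels, and in no others.

*Positions.* A configuration with label $\ell$ contributes $\binom{s_\ell}2+rs_\ell$ triangles at such a terminal, where $r=2$ in the middle of the path and $r=1$ at an end. Fewer than $g^2$ further triangles contain the terminal. By (S1) and (S2), its triangle count forces every $r$ to have its intended value.

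So, outside $O(E)$ exceptions, the middle of each path is a head hub, and each end is a tail hub or a pendant. Different configurations supply different neighbors of a hub, and together they exhaust its degree. Each oriented edge of $T$ therefore gives a function from almost all hubs over its tail to hubs over its head, and these functions account for all but $O(E)$ edges between hubs.

*Triangles.* Consider a directed triangle of $T$ with a vertex $a$ of degree two. Almost every hub over $a$ lies in a triangle of hubs, which is a closed orbit of the three functions. These orbits are disjoint. The numbers of hubs over the three vertices agree up to $O(E)$, so the three functions are bijections outside $O(E)$ points.

Every edge of $T$ lies in such a triangle. Hence almost every hub belongs to $Z(H)$ and has exactly one neighbor over each adjacent vertex of $T$. If it lies over $i$, its triangle count now forces all $t_i$ triangles to close. □

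### 4.4 Proof of Theorem 2

We may take $\eta$ rational and less than $1$. Given $w$, let $K$ be $C_w$ times the largest weight of a point. Choose $J$ with $(1-\eta)^JK<1$. We will compute numbers $L_0\ge\dots\ge L_J=C_w$. Call a nonempty labelled cover *$j$-good* if
$$\operatorname{score}(Z)\ \ge\ \frac{\operatorname{wt}(Z)}{2^jK}+L_j\operatorname{def}(Z).\tag{1}$$

Let $Z$ be $j$-good with $j<J$. Then $\operatorname{def}(Z)/\operatorname{wt}(Z)=O_w(1/L_j)$. Suppose that $\operatorname{loss}(G(Z),H)\le1/L_j$. Lemma 3 gives
$$\operatorname{score}(Z(H))\ge|H|\left(\frac1{2^jK}-O_w(1/L_j)\right),\qquad \operatorname{def}(Z(H))=O_w(|H|/L_j).$$
We can therefore compute $L_j$ from $L_{j+1}$ so that $Z(H)$ is always $(j+1)$-good. Put $\varepsilon_w=1/L_0$.

Suppose that $w$ survives. By Lemma 2(a), there are $j$-good covers for every $j$. Let $m_j$ be their minimum weight. Lemma 2(b) gives $m_0\le Km_J$. By the choice of $J$, some $j<J$ satisfies
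$$m_{j+1}\ge(1-\eta)m_j .$$
Take a $j$-good cover $Z$ of weight $m_j$, and let $G_w=G(Z)$. Both sides of (1) are additive over components. So minimality makes $Z$, and hence $G_w$, connected.

Let $H$ be $k$-anonymous with $\operatorname{loss}(G_w,H)\le\varepsilon_w$. Then $Z(H)$ is $(j+1)$-good. Its quotient by $\operatorname{Aut}(H)$ is a labelled cover, and nondefective points have nondefective images. Adjacent orbits are matched bijectively, so all orbits in a component $Q$ of the quotient have the same size $k_Q\ge k$. Hence
$$\operatorname{wt}(Z(H))=\sum_Qk_Q\operatorname{wt}(Q),\qquad \operatorname{score}(Z(H))=\sum_Qk_Q\operatorname{score}(Q),$$
and $\operatorname{def}(Z(H))\ge\sum_Qk_Q\operatorname{def}(Q)$. Some component $Q$ is therefore $(j+1)$-good, and
$$|H|\ge k\operatorname{wt}(Q)\ge km_{j+1}\ge(1-\eta)km_j\ge(1-\eta)k|G_w| .$$

It remains to find, for any $n_0$, a surviving $w$ with $|G_w|>n_0$ and $\varepsilon(|G_w|)\le\varepsilon_w$. Suppose there is none. Given $w$, compute $n_1\ge n_0$ with $\varepsilon(n_1)\le\varepsilon_w$. If $w$ survives, monotonicity of $\varepsilon$ gives $|G_w|\le n_1$. By Lemma 2(b), $w$ then survives in a quotient of computably bounded order. Trying all groups up to that order decides survival, contrary to Slobodskoi's theorem. □

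## 5. CONCLUSIONS

Large bounded-degree networks can always be anonymized with small loss in their degree and clustering distributions, but the size needed for a given loss has no computable bound. For the networks of Theorem 2, relaxing $k$-isomorphism to $k$-anonymity does not help, and neither does adding substantially fewer than $(k-1)n$ vertices.

Our networks are artificial and the constant $\Delta$ is very large. The result does not conflict with the experiments in [7]. It shows that a quantitative explanation of those experiments must use properties of social networks beyond size and bounded degree. The least possible value of $\Delta$ remains open.

## 7. APPENDIX

Section 7.1 shows that partial covers of suitable complexes can be repaired. Section 7.2 constructs such a complex, and Section 7.3 deduces Lemma 1.

### 7.1 Repairing Partial Covers

Let $Y$ be a finite connected pure $3$-dimensional complex. Its vertices have four *types*, with one of each in every tetrahedron. Random tuples of vertices are drawn from a uniform tetrahedron in uniform order. The link $Y_\sigma$ of a face $\sigma$ carries the conditional measure $\mu_\sigma$. We assume:

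- **(E)** For each vertex or edge $\sigma$, the bipartite graph between any two types in $Y_\sigma$ has second singular value at most $\lambda$.
- **(F)** Each vertex link has a type-preserving automorphism group that is transitive on triangles, and has diameter at most $D$. Each of its closed walks of length at most $2D+1$ arises from the trivial walk in at most $D'$ moves. A move inserts or deletes a backtrack, or exchanges one side of a triangle with the other two.

The *mass* of an object over a tuple of vertices is the probability of that tuple. Totals are always weighted by mass. Let $\delta(X)$ be the mass of the bad triples of a partial cover $X$. A bad triple $(x,u,w)$ is *open* if both $xu$ and $xw$ exist. The *distance* between two partial covers is the least mass of points and edges whose deletion makes them isomorphic over $Y$. A change of distance $h$ changes $\delta(X)$ by $O(h)$.

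LEMMA 4 (REPAIR). *If $\lambda$ is small enough in terms of $D'$, every partial cover $X$ of $Y$ is within distance $O(\delta(X))$ of a cover.*

In this subsection, implied constants depend only on $D'$ and on fixed thresholds, and never on $\lambda$. Write $\delta=\delta(X)$, and call a quantity *negligible* if it is $O(\lambda\delta)$. We need three auxiliary lemmas.

LEMMA 5 (EXPANSION). *Let $\sigma$ be a vertex or an edge, let $\mu=\mu_\sigma$, and fix $h>0$.*

*(a) If a vertex set $A$ has $\mu(A)\le h/4$, then the vertices $u$ with $\mu_{\sigma u}(A)\ge h$ have measure $O(\lambda\mu(A))$.*

*(b) If $\sigma$ is a vertex, the same holds for an edge set $A$ with $\mu(A)\le h^2/256$.*

*(c) Let $\mu(M)\le1/10$, and color the vertices outside $M$. Let $\kappa$ be the measure of the edges whose ends have different colors. The color classes other than the largest have total measure at most $4\kappa+2\lambda\mu(M)$.*

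PROOF. (a) By (E), $\mu_{\sigma u}(A)$ is the sum of a term that is at most $2\mu(A)$ and a term of mean square at most $\lambda^2\mu(A)$. Apply Chebyshev's inequality.

(b) Let $A_a$ be the set of neighbors of $a$ along $A$, so that $\mu_{\sigma u}(A)$ is the average of $\mu_{\sigma ua}(A_a)$ over $a\in Y_{\sigma u}$. Call $a$ heavy if $\mu_{\sigma a}(A_a)>h/16$. Heavy vertices have measure at most $16\mu(A)/h\le h/16$. By (a), they contribute at most $h/4$, except for a set of $u$ of measure $O(\lambda\mu(A))$. For the other $a$, apply (a) in $Y_{\sigma a}$: the pairs $(a,u)$ with $\mu_{\sigma ua}(A_a)\ge h/4$ have measure $O(\lambda\mu(A))$. By Markov's inequality they also contribute at most $h/4$, with the same kind of exception. The remaining $a$ contribute at most $h/4$.

(c) Let $b$ be the total measure in question. Each of these classes has measure at most $1/2$, so the edges leaving them have measure at least $(1-\lambda)b/2$. Those ending in $M$ have measure at most $2b\mu(M)+\lambda\sqrt{b\mu(M)}\le b/5+\lambda(b+\mu(M))/2$. The rest have measure at most $\kappa$. For $\lambda\le1/20$ the claim follows. □

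A *section at $v$* is a set $S$ of points over $Y_v$, with at most one point $S(a)$ over each vertex $a$. An edge $ab$ of $Y_v$ is an *error* of $S$ unless $S(a)$ and $S(b)$ exist and are adjacent. Let $\operatorname{err}(S)$ be the measure of the errors. The neighbors of a point form a section, its *star*.

Put $\theta=10^{-9}$. Consider a partial cover whose bad triples have mass $O(\delta)$. An *atlas* consists of disjoint sections at each $v$, called *sheets*, such that:

- each sheet has error at most $\theta$, and the total error is $O(\delta)$;
- the pairs $(x,v)$ with $x$ over $Y_v$ and in no sheet at $v$ have mass $O(\delta)$.

For example, the stars of error at most $\theta$ form an atlas.

For sections $S,S'$ at adjacent vertices $v,u$, let $\alpha(S,S')$ be the measure of those $a\in Y_{vu}$ where both are defined and agree. Call them *joined* if $\alpha\ge0.99$. The *nerve* of an atlas has the sheets as points and the joined pairs as edges. It is a partial cover.

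LEMMA 6 (ATLASES). *(a) The nerve is within distance $O(\delta)$ of the given partial cover. For sheets taken from any fixed atlases of that partial cover, the following have negligible mass: (b) pairs with $0.01<\alpha<0.99$; (c) triples over a triangle in which $S$ is joined to $S'$ and $S''$, but $S'$ is not joined to $S''$.*

PROOF. For $x$ over $v$, color $a\in Y_v$ by the sheet containing $xa$, using a private color if there is none. A bichromatic edge is an error of the star, has an uncovered end, or is an error of a sheet. Stars at $v$ are disjoint, so these edges have total mass $O(\delta)$. By Lemma 5(c), we can assign sheets $\phi(x)$ to all but $O(\delta)$ mass of points so that the numbers $\Pr_a[xa\notin\phi(x)]$ are below $1/2$ and have total $O(\delta)$. The map $\phi$ is injective, again because stars are disjoint.

Sheets are disjoint and have total error $O(\delta)$, so their mass exceeds that of the points by at most $O(\delta)$. Thus $\phi$ misses $O(\delta)$ mass of sheets. Let $\phi'$ be the corresponding map for a second atlas, possibly the same one. For an edge $xx'$, the sheets $\phi(x)$ and $\phi'(x')$ agree at $a$ whenever $xa=x'a$ lies in both. Hence $1-\alpha(\phi(x),\phi'(x'))$ has total $O(\delta)$. Markov's inequality gives (a). Since $\sum_{S'}\alpha(S,S')\le1$ over the sheets of one atlas at $u$, we also obtain
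$$\text{the total of }\min(\alpha,1-\alpha)\text{ over all pairs is }O(\delta).\tag{2}$$

Call $(S,u)$ *regular* if the errors of $S$ have measure at most $0.001$ in $Y_{vu}$. By Lemma 5(b), irregular pairs are negligible. An edge leaving the agreement set of $S$ and $S'$ is an error of one of them. So if $(S,u)$ and $(S',v)$ are regular, Lemma 5(c) gives $\min(\alpha,1-\alpha)\le0.008$. Each $(S,u)$ has at most $100$ partners with $\alpha>0.01$. This proves (b).

For (c), let the sheets lie at $v,u,w$. Any two of them, together with the third vertex, determine the triple. By (2) and Lemma 5(a), outside negligible mass $S$ agrees with each of $S',S''$ on more than $2/3$ of $Y_{vuw}$. Then $S'$ and $S''$ agree on more than $1/3$ of it. By (b) we may assume $\alpha(S',S'')\le0.01$. Another application of (2) and Lemma 5(a) shows that these triples are negligible. □

Within a link $L=Y_v$ we measure mass by $\mu_v$. Let $\|S\|$ be the mass of the points of a section. Let $\partial S$ be the measure of the directed errors $(a,b)$ for which $S(a)$ exists.

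LEMMA 7 (CONES). *Every partial cover $Z$ of $L$ can be partitioned into sections with $\sum_S\partial S\le6D'\delta(Z)$.*

PROOF. Fix paths $p_a$ of length at most $D$ from a base vertex $o$ to each vertex $a$. Apply a uniformly random automorphism $f$ from (F). For each point over $fo$, the endpoints of the lifts of the paths $fp_a$ form a section. These sections are disjoint. Make the remaining points singletons.

A point $y$ over $fa$ contributes nothing in the direction $fb$ if the image under $f$ of the walk $p_a^{-1}p_b\,(b,a)$ has a closed lift at $y$. Build this walk in at most $D'$ moves. A move can destroy the closed lift only through a bad triple over one specified ordered triangle, and different $y$ reach different triples. The image of that triangle is uniform among those with the same order of types, so it carries at most $6\delta(Z)$ bad triples in expectation. Average over $(a,b)$ and fix $f$. □

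PROOF OF LEMMA 4. We move a distance $O(\delta)$ to a partial cover whose bad triples are negligible. Put $\beta=\theta/(1000D')$.

*Step 1: close the triangles.* Let $X_1$ be the nerve of the stars of error at most $\theta$. By Lemma 6, it is within distance $O(\delta)$ of $X$, and its open triples are negligible.

*Step 2: remove points with many missing neighbors.* Let $x\in X_1$ lie over $v$, and let $j$ be a type other than that of $v$. Let $m_j(x)$ be the probability that $xa$ is missing, for $a\in Y_v$ of type $j$. Define $m_j(x\mid u)$ in the same way in $Y_{vu}$, for $u$ not of type $j$. By (E),
$$\mathbb E_u\big(m_j(x\mid u)-m_j(x)\big)^2\le\lambda^2m_j(x).$$
Put $f_j(x)=\max(m_j(x),\beta)$. Then
$$\mathbb E_u\big|\max(m_j(x\mid u),\beta)-f_j(x)\big|=O(\lambda m_j(x)).$$
For $m_j(x)\ge\beta/2$ this follows from Cauchy–Schwarz. Otherwise a nonzero difference requires a deviation of at least $\beta/2$, and it follows from the second moment.

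For an edge $xx'$ over $vu$ avoiding type $j$, the numbers $m_j(x\mid u)$ and $m_j(x'\mid v)$ differ only through open triples. So $|f_j(x)-f_j(x')|$ has negligible total over these edges.

For any edge $e$, let $F(e)$ be the largest of the values $f_j$ at its two ends. In a triangle $xx'x''$, compare $f_j(x')$ with $f_j(x'')$ if $j$ is the type of $x$, and with $f_j(x)$ otherwise. This shows that $|F(xx')-F(xx'')|$ has negligible total. Call $e$ *low* if $F(e)\le\zeta$, and *high* otherwise. By averaging, we can fix $\zeta\in[\beta,2\beta]$ so that the triangles containing both a low and a high edge are negligible. High edges have mass $O(\delta)$.

A point with a low edge misses at most $2\beta$ of its neighbors. Apply Lemma 5(c) to its link, with the missing neighbors as $M$ and the colors low and high. The smaller color classes have negligible total over these points.

Let $X_2$ be induced on the points whose low edges have greater measure than their high edges. This deletes mass $O(\delta)$. Every edge from a kept point to a deleted point belongs to one of the smaller classes just counted. Hence the points of $X_2$ that miss more than $3\beta$ of their neighbors are negligible, and so are its open triples. By Lemma 5(a),

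$(*)$ the pairs $(z,v)$, with $z$ over $b$, such that $z$ misses more than $12\beta$ of $Y_{bv}$ are negligible.

*Step 3: choose new sheets.* For each $v$, let $Z_v$ be the part of $X_2$ over $Y_v$. Choose disjoint nonempty sections minimizing
$$\tfrac\theta3\operatorname{mass}(W_v)+\sum_S\partial S,$$
where $W_v$ is the set of uncovered points. By Lemma 7, the minimum has average $O(\delta)$.

Minimality gives $\partial S\le\theta\|S\|/3$, and expansion gives $\partial S\ge(1-\lambda)\|S\|(1-\|S\|)$. So $\operatorname{err}(S)=1-\|S\|+\partial S\le\min(\theta,4\partial S)$, and these sections form an atlas.

Let $p=\alpha(S,\operatorname{star}z)$. Removing $z$ from $S$ changes the cost by $(\theta/3+2p-1)\operatorname{mass}(z)$, so $z\in S$ implies $p\ge0.49$. Conversely, $p\ge0.99$ implies $z\in S$. Indeed, the first implication shows that $z$ lies in no other sheet, and that $S$ has no other point over the same vertex. If $z$ were uncovered, adding it to $S$ would lower the cost.

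Call an edge $zz'$ of $Z_v$ *crossing* if $z\in S$ and $z'\notin S$ for some sheet $S$. We claim that crossing edges are negligible on average over $v$. Outside negligible mass, the stars of $z$ and $z'$ have error at most $\theta$. They are joined, by $(*)$ and the scarcity of open triples. Also $S$ is joined to the star of $z$, by Lemma 6(b). Lemma 6(c) then joins $S$ to the star of $z'$, which forces $z'\in S$. This proves the claim.

Apply Lemma 7 to the partial cover induced on $W_v$. By minimality,
$$\tfrac\theta3\operatorname{mass}(W_v)\le6D'\,\delta(Z_v[W_v]).$$
A bad triple of $Z_v[W_v]$ is open, uses a crossing edge, or has a neighbor missing in $X_2$. By $(*)$, the right side is at most $144D'\beta\operatorname{mass}(W_v)$ plus terms of negligible average. Since $144D'\beta<\theta/6$, the sets $W_v$ have negligible average mass.

*Step 4: take the nerve.* Let $X_3$ be the nerve of the new atlas. Its open triples are negligible. For a regular pair $(S,u)$ with $S$ at $v$, color $a\in Y_{vu}$ by the sheet at $u$ containing $S(a)$, with private colors as before. A bichromatic edge is an error of $S$, has an end in $W_u$, or is crossing in $Z_u$. The last two cases have negligible total, because the sheets at $v$ are disjoint. So $\kappa\le0.002$ outside negligible mass, and Lemma 5(c) joins $S$ to a sheet at $u$.

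Thus $\delta(X_3)=O(\lambda\delta)\le\delta/2$ for small $\lambda$. Repeat the procedure. The distances have a geometric sum. The process ends because a nonzero value of $\delta(\cdot)$ is at least the least mass of a triple. □

### 7.2 The Complex

Choose a finite semigroup presentation of $\Lambda$. Its alphabet $\mathcal A$ consists of the generators, their inverses, and a letter $\iota$ for the identity. Its relations $y=y'$ are between nonempty words.

Take a directed cycle $0\to1\to\dots\to7\to0$, with one further arrow $0\to*$. Over a field $\mathbb F$, give each arrow $e$ a vector space $V_e$. The space of $7\to0$ has basis $\mathcal A$, and the others have dimension one. A path, read from left to right, carries the tensor product of the spaces of its arrows. The sum of these spaces, with a unit adjoined, is an algebra. Multiplication is concatenation, and is zero when the endpoints do not match.

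Let $X_e=1+V_e$. For a set $Q$ of arrows, let $U(Q)$ be the group generated by the $X_e$ with $e\in Q$. We write $[g,h]=ghg^{-1}h^{-1}$.

The group $U(Q)$ contains $1+y$ for every pure tensor $y$ on a path in $Q$ with distinct ends. To see this, split the path at a vertex different from both ends and use $[1+y_1,1+y_2]=1+y_1y_2$. In particular, if $Q$ is acyclic, then $U(Q)$ is $1$ plus the span of all its nonempty paths.

Call a set of arrows *small* if it has two elements, or is connected and has at most four. Let $\Gamma(Q)$ be generated by the $X_e$, $e\in Q$, subject to the relations of $U(Q')$ for all small $Q'\subseteq Q$. The next calculation is in the style of [16].

LEMMA 8 (COLUMNS). *Suppose that no arrow of $Q$ leaves the head of $e_1\in Q$. Let $\mathcal C$ be the span of the paths of $Q$ ending with $e_1$. The normal closure $A$ of $X_{e_1}$ in $\Gamma(Q)$ maps isomorphically onto $1+\mathcal C$.*

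PROOF. Let $e_{k+1}$ be the unique arrow of $Q$ preceding $e_k$, if there is one. For $v_i\in V_{e_i}$, put $a(v_1)=1+v_1$ and $a(v_k,\dots,v_1)=[1+v_k,\,a(v_{k-1},\dots,v_1)]$. Let $A_k$ be generated by these elements of length $k$. We prove by induction:

1. $X_f$ centralizes $A_k$ for $f\ne e_{k+1}$.
2. $A_i$ and $A_j$ commute for $i,j\le k$.
3. For $k\ge3$, we have $[x,[y,z]]=[[x,y],z]$ whenever $x\in X_{e_k}$, $y\in X_{e_{k-1}}$ and $z$ is a generator of $A_{k-2}$.

Statement 2 follows from statement 1 by induction on $i+j$. Either $e_i\ne e_{j+1}$ or $e_j\ne e_{i+1}$. In the first case $X_{e_i}$ and $A_{i-1}$ centralize $A_j$, and the second case is symmetric. For $k\le3$, statements 1 and 3 follow from the defining relations.

Let $k\ge4$, and write $U_k=[X_{e_k},X_{e_{k-1}}]$. This group commutes with $U_{k-1}$ by a defining relation, and with $A_{k-3}$ by statement 1. By statement 3 for $k-1$, it centralizes $A_{k-1}$. Put $u=[x,y]$ and $b=[y,z]$. As $x$ commutes with $z$,
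$$xbx^{-1}=[uy,z]=ubu^{-1}[u,z]=b[u,z].$$
Since $b$ commutes with $u$ and $z$, we get $[x,b]=[u,z]$. This is statement 3.

For statement 1, let $f\ne e_{k+1}$. If $f=e_{k-1}$, conjugation by $X_f$ fixes $b$ and multiplies $x$ by an element of $U_k$. That element commutes with $x$ and $b$, so $[x,b]$ is fixed. If $f$ leaves the head of $e_{k-1}$, then $X_f$ commutes with $x$ and $b$. In every other case it commutes with $u$ and $z$. This completes the induction.

The $A_k$ therefore generate an abelian normal subgroup, which is $A$. By statements 1 and 2, the map $a$ is additive in each argument. By statement 3 and the defining relations, scalars can be moved between adjacent arguments. So $a$ induces an additive surjection $\mathcal C\to A$. Its composition with the map to $U(Q)$ is the injective map $c\mapsto1+c$. □

Removing such arrows one at a time shows that $\Gamma(Q)=U(Q)$ for acyclic $Q$. For the full set of arrows, take $e_1$ to be $0\to*$. We obtain a group
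$$\Gamma=A\rtimes\Gamma_0,$$
where $\Gamma_0$ is generated by the cycle arrows and acts on $A\cong\mathcal C$ by left multiplication.

Let $c_0,\dots,c_3$ be alternate arrows of the cycle. For nonempty $I\subseteq\{0,1,2,3\}$, let $K_I$ be the group $U(\cdot)$ of all arrows except the $c_i$ with $i\in I$. Then $K_I=\bigcap_{i\in I}K_i$. Every small set omits at least two of the $c_i$. Hence $\Gamma$ is the amalgam of the $K_i$ over their pairwise intersections, and each $K_i$ is likewise the amalgam of the $K_{ij}$.

For subgroups $H_1,\dots,H_r$ of a group, the *coset complex* has the maximal faces $\{gH_1,\dots,gH_r\}$. It is connected exactly when the subgroups generate the group. It is also simply connected exactly when the group is their amalgam over the pairwise intersections [1].

Take $\mathbb F=\mathbb F_p$. Let $\bar\Gamma$ be the finite image of $\Gamma$ obtained by killing all paths of length at least $9$, and let $N$ be the kernel. The $K_I$ embed in $\bar\Gamma$ with the same intersections. Let $Y$ be the coset complex of $K_0,\dots,K_3$ in $\bar\Gamma$. It is the quotient of the simply connected coset complex in $\Gamma$ by the free action of $N$. Thus $\pi_1(Y)=N$.

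*Condition (F).* A vertex link is the coset complex of the $K_{ij}$ in $K_i$, and $K_i$ is transitive on its triangles. This complex is connected and simply connected over every field. It is defined by the same polynomial formulas in all fields. If the diameters were unbounded, an ultraproduct of fields would give a disconnected link. If the numbers of moves for closed walks of a given length were unbounded, it would give a noncontractible closed walk. So $D$ and $D'$ can be chosen independently of $p$.

*Condition (E).* We use the method of [10]. Each bipartite graph in (E) is the coset graph of two subgroups $H,H'$ generating a $p$-group of class at most $8$. Let $\lambda_c$ be the supremum of $|\langle\xi,\xi'\rangle|$ over nontrivial irreducible representations of such groups of class at most $c$, where $\xi$ and $\xi'$ are unit vectors fixed by $H$ and $H'$ respectively. The second singular value is at most $\lambda_8$.

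One-dimensional representations contribute $0$, so $\lambda_1=0$. Any other irreducible representation has dimension at least $p$. The center acts trivially on its endomorphisms, and the invariant endomorphisms are the scalars. Hence
$$|\langle\xi,\xi'\rangle|^2=\langle\xi\xi^*,\xi'\xi'^*\rangle\le1/p+\lambda_{c-1}.$$
So $\lambda_8\to0$ as $p\to\infty$. Fix $p\ge3$ large enough for Lemma 4. From now on $Y$ is fixed, and constants may depend on it.

### 7.3 Proof of Lemma 1

We first record a variant of the valuation argument for relative property (T) [19].

LEMMA 9 (GAP). *Let $\Gamma$ act transitively on a finite set $\Omega$. Let $B_0\le A$ consist of linear combinations of paths that all start at one vertex. If $B_0$ acts nontrivially, then it fixes at most half of $\Omega$.*

PROOF. Let $f_1,f_2,\dots$ be the successive arrows leading backwards from that vertex, and let $B_k$ be the span of $V_{f_k}B_{k-1}$. The sum of the $B_k$ is a normal subgroup acting nontrivially, so it has no fixed point. Let $\Omega_k$ consist of the points fixed by $B_0,\dots,B_{k-1}$ but not by $B_k$. These sets partition $\Omega$.

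Let $x\in\Omega_k$ with $k\ge1$, and let $v\in V_{f_k}$. Conjugation by $(1+v)^{-1}$ sends $b\in A$ to $b-vb$. So $(1+v)x$ is fixed by $B_0,\dots,B_{k-2}$, and it is fixed by $B_{k-1}$ exactly when $vB_{k-1}$ fixes $x$. Such $v$ form a proper subspace. Hence at least a fraction $1-1/p$ of the $X_{f_k}$-orbit of $x$ lies in $\Omega_{k-1}$. This gives $|\Omega_k|\le|\Omega_{k-1}|/(p-1)$, and so $|\Omega|\le2|\Omega_0|$. □

Let $d$ and $\tau$ be basis vectors of the arrows $0\to1$ and $0\to*$. Identify each letter of $\mathcal A$ with the corresponding loop of length $8$ at $0$. For each relation $y=y'$ of $\Lambda$, choose a *test element* $\gamma\in\Gamma_0$ mapping to $1+(y-y')d$. Put
$$b_w=(w-\iota)\,\iota\,\tau\in A ,$$
where an empty word $w$ is written as $\iota$. These elements involve only paths of length at least $9$, so they lie in $N$.

Present $N=\pi_1(Y)$ by taking as $\Sigma$ the edges outside a spanning tree, with one relator for each triangle. Obtain $P$ by adding as relators the conjugates of the test elements by a transversal of $N$ in $\Gamma$. As $\Gamma$ is finitely presented, a nonempty word over $\Sigma^{\pm1}$ for $b_w$ can be found by enumeration.

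*Proof of (a).* Let $w$ survive in a finite quotient $\bar\Lambda$, and let $I$ be the kernel of $\mathbb F_p\langle\mathcal A\rangle\to\mathbb F_p[\bar\Lambda]$. Let $\mathcal C'\le\mathcal C$ be the left submodule generated by $I\tau$. It has finite index, and its part starting at vertex $0$ is $I\tau$. The group $\Gamma=A\rtimes\Gamma_0$ acts affinely on $\mathcal C/\mathcal C'$. The test elements act trivially, and $b_w$ is a nonzero translation. Restricting to $N$ gives the required action of $P$.

*Proof of (b).* The given permutations define a partial cover of $Y$ with $m$ points over each vertex and with bad triples of mass $O(q)$. Lemma 4 gives an action of $N$ on $m+O(q)=O(m)$ points. The number of points moved by a word of length $\ell$ changes by $O(\ell q)$.

In the new action, the orbits on which some added relator moves at least one eighth of the points contain $O(q)$ points in total. If $C$ is large enough, $b_w$ acts nontrivially on some other orbit. Induce that orbit to a transitive action of $\Gamma$ on a set $\Omega$. Then $|\Omega|=O(m)$, the element $b_w$ acts nontrivially, and each test element moves less than one eighth of $\Omega$.

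Let $M$ be the image of $A$ in $\operatorname{Sym}(\Omega)$. The kernel is invariant under every $1+v$, so the paths of the cycle act on $M$ by left multiplication. For a test element $\gamma$, consider
$$B_0=\{[\gamma,a]:a\in A\}=(y-y')d\,\mathcal C.$$
Each of its elements moves less than a quarter of $\Omega$. If $B_0$ acted nontrivially, then by Lemma 9 a uniformly random element would move at least a quarter in expectation. So $(y-y')dM=0$, and $\gamma$ centralizes $M$.

Every letter begins with $d$. The letters therefore satisfy the relations of $\Lambda$ on $M'=\sum_{s\in\mathcal A}sM$. The image of the resulting semigroup homomorphism $\Lambda\to\operatorname{End}(M')$ is a finite group, of order computably bounded in $m$. The image of $\iota\tau$ lies in $M'$, and $(w-\iota)\iota\tau\ne0$ in $M$. So $w$ survives in this group.

Finally, let $\mathcal X$ be the set of characters of $M$ that occur in $\mathbb C^\Omega$, written as homomorphisms $M\to\mathbb F_p$. This set is $\Gamma$-invariant, separates the elements of $M$, and has at most $|\Omega|$ members. Let $\Gamma$ act on $\mathbb F_p\times\mathcal X$ by
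$$a(z,\chi)=(z+\chi(a),\chi)\quad(a\in A),\qquad g(z,\chi)=(z,g\chi)\quad(g\in\Gamma_0).$$
The test elements act trivially, because they lie in $\Gamma_0$ and centralize $M$. The element $b_w$ acts nontrivially on some orbit, and by Lemma 9 it moves at least half of that orbit. The orbit has at most $p|\Omega|=O(m)$ points. Restricting to $N$ gives the action of $P$ required in (a). □
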